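\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newcommand{\col}{\,{:}\,}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\RBB}{\mathsf{RBB}}
\newcommand{\NRBB}{\mathsf{NRBB}}
\newcommand{\Base}{\mathsf{L}}
\newcommand{\Ct}{\mathsf{C}}
\newcommand{\Dm}{\Diamond}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}

\title{Adequate Reasons and False Lemmas:\\ A Decidable Dichotomy for Positive Principles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Can talk of adequate reasons be replaced by finitely many schemes that forbid false lemmas? We ask this of the logic of reason-based belief of \'Egr\'e, Marty and Renne, with finitely many reasons and with belief either normal ($\mathsf{KD}$) or absent. For principles (axioms without schematic variables) in which adequacy occurs only positively, we prove a dichotomy. Either one scheme axiomatizes all the consequences that do not mention adequacy, or no set of schemes in finitely many variables does. The first alternative holds just in case the principle follows from the version of itself in which adequacy is held to a laxer standard inside possibility operators. Deciding this criterion is \textsc{ExpTime}-complete. Iterated knowledge ascriptions meet it. The claim that the agent may have knowledge, for all she believes, does not. For the language without belief, we show that finite axiomatizability is decidable for all principles, and that the dichotomy fails without positivity.
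\end{abstract}

\section{Introduction}

What can be said with the notion of an adequate reason that cannot be said by forbidding false lemmas? \'Egr\'e, Marty and Renne \cite{EMR} analyze knowledge as belief held for an adequate reason. In their logic, $r\col\varphi$ means that the reason $r$ supports $\varphi$, the symbol $r$ alone means that $r$ is adequate, and $B\varphi$ means that the agent believes $\varphi$. Adequacy is primitive, and two axioms constrain it:
\begin{align}
& r\col\varphi\to(r\to\varphi), \tag{A}\\
& B(r\col\varphi)\to(r\to r\col\varphi). \tag{AS}
\end{align}
The first descends from the ``no false lemmas'' reply to Gettier \cite{Clark}. The second excludes false beliefs about what the reason supports. The authors stress that these conditions are necessary and not sufficient.

However that may be, the primitive has a logical use. A single claim about adequacy can stand for infinitely many claims about truth, support and belief. Sometimes this use is dispensable. Leaving belief aside, the principle $r\col r$, that $r$ supports its own adequacy, has the same adequacy-free consequences as the scheme $r\col(r\col q\to q)$. Sometimes it is not. The principle $\lnot(r\col\lnot r)$, that $r$ does not reject itself, says on the semantics of \cite{EMR} that every world sees a reflexive world. Hughes \cite{Hughes} proved that the logic of that condition is not finitely axiomatizable. These two principles appear together in a closing footnote of \cite{EMR}. What separates them?

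Our first goal is to answer this question for every principle in which adequacy occurs only positively, assuming finitely many reasons and a belief operator that is normal or absent. The answer turns on the fact that (A) and (AS) are only necessary conditions, so that a strict standard and a lax standard may both satisfy them. Weaken a principle by using the lax standard inside possibility operators. Finitely many schemes suffice if and only if nothing is lost by this weakening. Our second goal is to apply the criterion to knowledge ascriptions. Our third is to decide the question for arbitrary principles in the language without belief.

The closest earlier work is in pure modal logic. Hughes's axioms were generalized by Balbiani, Shapirovsky and Shehtman \cite{BSS}, and Hodkinson \cite{Hodkinson} gave infinite axiomatizations of this kind for the logics of all elementary frame classes. Hodkinson and Venema \cite{HV} introduced the graph-theoretic method for showing that such logics need infinitely many non-canonical axioms (see also \cite{GH}). Kikot \cite{Kikot} proved a dichotomy for frame conditions $\forall x_0\exists x_1\dots\exists x_n\bigwedge x_iR_\lambda x_j$ given by rooted diagrams, and our list of equivalent properties is modeled on his. His conditions may describe arbitrary cycles, which ours may not. Ours allow disjunction and any alternation of universal and existential modalities, which his do not. We know of no earlier criterion covering them. Some restriction on the conditions is needed, since modal definability of first-order sentences is undecidable \cite{CC}.

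In \S\ref{s:setup} we make the question precise. In \S\ref{s:main} we state the criterion and apply it. In \S\ref{s:general} we drop positivity. Proofs are in the appendix.

\section{Principles, Content, and Tests}\label{s:setup}

\subsection{Principles and Their Content}

Fix a finite nonempty set $R$ of reasons. Formulas are given by
\[
\varphi ::= p\mid\bot\mid\lnot\varphi\mid(\varphi\lor\varphi)\mid(r\col\varphi)\mid r\mid B\varphi\qquad(r\in R).
\]
The letters $p$ are of two kinds. Finitely many \emph{parameters} stand for fixed sentences, such as ``this is a barn.'' Countably many \emph{variables} serve to state schemes. We write $\Box$ for any of the operators ``$r\col$'' and $B$, and $\Dm$ for its dual. Thus $\Dm_r\varphi$ is $\lnot(r\col\lnot\varphi)$ and $\Dm_B\varphi$ is $\lnot B\lnot\varphi$.
\begin{itemize}
\item A formula is \emph{adequacy-free} if no $r$ is a subformula of it. It may contain ``$r\col$''.
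\item A \emph{principle} is a formula without variables.
\item A principle is \emph{positive} if it is built from $\top$, $\bot$, parameters, negated parameters and the formulas $r$ by means of $\land$, $\lor$, $\Box$ and $\Dm$.
\end{itemize}

A \emph{normal theory} contains all instances of tautologies, of $\Box(\varphi\to\psi)\to(\Box\varphi\to\Box\psi)$, and of (D) $B\varphi\to\lnot B\lnot\varphi$. It is closed under modus ponens and under necessitation for each $\Box$. We write $\NRBB$ for the least normal theory containing all instances of (A) and (AS). This is the logic $\RBB$ of \cite{EMR} with belief made normal; we return to $\RBB$ itself in \S\ref{s:weak}. We write $\Base$ for the least normal theory in the adequacy-free language.

\begin{definition}
The \emph{content} $\Ct(\alpha)$ of a principle $\alpha$ is the set of adequacy-free formulas in the least normal theory containing $\NRBB$ and $\alpha$. A set $\Gamma$ \emph{axiomatizes} $\Ct(\alpha)$ if $\Ct(\alpha)$ is the closure of $\Base\cup\Gamma$ under modus ponens, necessitation, and substitution of adequacy-free formulas for variables.
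\end{definition}

So principles are adopted as axioms. An assumption $\gamma$ about a particular case is expressed by the principle $a\to\gamma$, where the parameter $a$ marks the case.

Our definitions also have a \emph{belief-free version}, in which $B$ and every axiom, conjunct and semantic clause involving $B$ are omitted.

\subsection{Semantics}

A \emph{frame} $F$ consists of a nonempty set $W$ of worlds, successor sets $r(w)\subseteq W$ and $\emptyset\neq B(w)\subseteq W$ for each $w\in W$, and a valuation of the parameters. A world $w$ is \emph{$r$-eligible} if
\[
\text{(e1)}\quad w\in r(w)\qquad\text{and}\qquad\text{(e2)}\quad r(w)\subseteq\textstyle\bigcup_{u\in B(w)}r(u).
\]
An \emph{assignment} $A$ gives each formula $r$ a truth set $A_r\subseteq W$. It is \emph{legitimate} if every member of $A_r$ is $r$-eligible, for each $r$. Truth is defined by the usual Kripke clauses, and $\sem{\varphi}$ is the truth set of $\varphi$. An assignment \emph{satisfies} a principle if it makes the principle true at every world. An adequacy-free formula is \emph{valid} on $F$ if it is true at every world under every valuation of the variables.

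Conditions (e1) and (e2) secure (A) and (AS). So a frame validates $\Ct(\alpha)$ whenever some legitimate assignment on it satisfies $\alpha$. In \cite{EMR}, $A_r$ is always the set of all $r$-reflexive worlds. Lemma~\ref{l:double} converts any legitimate assignment into one of that kind.

\subsection{Testing a Reason}

To test $r$ on $\varphi$ is to check the formula
\[
T_r(\varphi):=(r\col\varphi\to\varphi)\land(B(r\col\varphi)\to r\col\varphi),
\]
which says that $\varphi$ is not a false lemma of $r$ and is not wrongly believed to be supported by $r$. An $r$-eligible world passes every such test. For a finite set $\Sigma$, let $T_r(\Sigma):=\bigwedge_{\varphi\in\Sigma}T_r(\varphi)$. Let $\alpha[\Sigma]$ be the result of replacing each subformula $r$ of $\alpha$ by $T_r(\Sigma)$. For distinct variables $q_1,q_2,\dots$, let
\[
\alpha_k:=\alpha[\{q_1,\dots,q_k\}].
\]
This scheme reads ``adequate'' as ``passes these $k$ tests.'' The following is a simple case of the method of \cite{Hughes,BSS,Hodkinson}.

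\begin{proposition}\label{p:approx}
If $\alpha$ is positive, then $\{\alpha_k\mid k\geq0\}$ axiomatizes $\Ct(\alpha)$.
\end{proposition}

For positive $\alpha$, each $\alpha_{k+1}$ implies $\alpha_k$. The question is whether these schemes keep getting stronger.

\section{When Are Finitely Many Tests Enough?}\label{s:main}

\subsection{Two Standards of Adequacy}

Take a new atom $r^+$ for each reason, read ``$r$ is adequate by the lax standard.'' For a positive principle $\alpha$, let $\alpha^\sharp$ be the result of replacing by $r^+$ each occurrence of a formula $r$ that lies in the scope of some $\Dm$. We evaluate $\alpha^\sharp$ under a pair $(A,A^+)$ of assignments, using $A$ for the atoms $r$ and $A^+$ for the atoms $r^+$. We write $A\subseteq A^+$ if $A_r\subseteq A_r^+$ for all $r$.

\begin{definition}
A positive principle $\alpha$ is \emph{robust} if, for all legitimate assignments $A\subseteq A^+$ on any frame,
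\[
(A,A^+)\text{ satisfies }\alpha^\sharp\quad\text{implies}\quad A\text{ satisfies }\alpha.
\]
\end{definition}

Recall that a formula is \emph{canonical} if it is valid on the canonical frame of the normal modal logic that it axiomatizes.

\begin{theorem}[Dichotomy]\label{t:main}
For a positive principle $\alpha$, over $\NRBB$ or its belief-free version, the following are equivalent.
\begin{enumerate}
\item[(a)] $\alpha$ is robust.
\item[(b)] A single $\alpha_k$ axiomatizes $\Ct(\alpha)$.
\item[(c)] Some set of formulas in finitely many variables axiomatizes $\Ct(\alpha)$.
\item[(d)] Some set of adequacy-free formulas is valid on exactly those frames on which a legitimate assignment satisfies $\alpha$.
\end{enumerate}
In the language without parameters, these are also equivalent to:
\begin{enumerate}
\item[(e)] $\Ct(\alpha)$ has an axiomatization with only finitely many non-canonical axioms.
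\end{enumerate}
If $\alpha$ is robust, one can compute a $k$ such that $\alpha_k$ witnesses both (b) and (d).
\end{theorem}

\begin{theorem}\label{t:exp}
Robustness of positive principles is decidable in exponential time. With at least two reasons, and with the parameters part of the input, it is \textsc{ExpTime}-complete.
\end{theorem}

\subsection{Knowledge and Self-Support}

For finite $R$, the definition of knowledge in \cite{EMR} becomes
\[
K\varphi:=\textstyle\bigvee_{r\in R}\bigl(B(r\col\varphi)\land Br\land r\bigr).
\]
Let $a$ and $p$ be parameters. The principle $a\to K\cdots Kp$ is positive and has no $\Dm$, so it is robust. One scheme therefore captures its content, for any given number of iterations.

Now consider
\begin{equation}
a\to\Dm_B Kp, \tag{May}
\end{equation}
which says that in the case at hand the agent does not believe that she fails to know $p$. Take one world, with all loops, at which $a$ and $p$ hold. Let no reason be strictly adequate and let every reason be laxly adequate. This satisfies $\text{(May)}^\sharp$ and not (May). So the content of (May) cannot be axiomatized with finitely many variables. The same world shows that $\Dm_r r$ and $\Dm_B r$ are not robust.

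One might guess that a principle is robust only if it can be rewritten with no adequacy claim inside a $\Dm$. That is false. Consider
\begin{equation}
B(r\col r)\land\Dm_B r, \tag{Self}
\end{equation}
which says that the agent believes $r$ to be self-supporting and does not believe it to be inadequate. Suppose $\text{(Self)}^\sharp$ holds at $w$. Some $u\in B(w)$ is then in $A_r^+$, so $u\in r(u)$. The first conjunct gives $r(u)\subseteq A_r$, so $u\in A_r$. Thus (Self) is robust, although its second conjunct is not.

To see that the $\Dm$ cannot be removed, take worlds $x,y,z$ that agree on the parameters. Let $B(x)=\{y,z\}$, with no other edges from $x$. Let $z$ be the only successor of $y$ and of $z$ under every relation, and let $A_r=\{z\}$. This satisfies (Self). Deleting the edge from $x$ to $z$ makes (Self) false at $x$. But $y$ and $z$ agree on all adequacy-free principles. So the deletion preserves the truth of every positive principle with no adequacy claim inside a $\Dm$.

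\subsection{Weak Belief}\label{s:weak}

The original logic $\RBB$ has neither distribution nor necessitation for $B$. In their place it has the rule from $\varphi\leftrightarrow\psi$ to $B\varphi\leftrightarrow B\psi$ and the axioms
\[
B(r\col(\varphi\to\psi))\to(B(r\col\varphi)\to B(r\col\psi)),\qquad B(r\col\varphi)\to(Br\to B\varphi).
\]
All three are derivable in $\NRBB$. For principles about support and adequacy alone, the criterion applies to this weaker logic too.

\begin{corollary}\label{c:weak}
Let $\alpha$ be a positive principle in which $B$ does not occur. Then $\alpha$ is robust if and only if, for some $k$, adding the scheme $\alpha_k$ to $\RBB$ makes every $\alpha_n$ derivable.
\end{corollary}

\section{Principles That Are Not Positive}\label{s:general}

Some natural principles also use adequacy as a hypothesis. One is $r\to r\col r$, which says that if $r$ is adequate then it vouches for its own adequacy. In the belief-free version our question remains decidable for all such principles.

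\begin{theorem}\label{t:general}
In the belief-free version, it is decidable whether the content of a given principle is finitely axiomatizable.
\end{theorem}

The dichotomy, however, does not survive. There is a third possibility.

\begin{theorem}\label{t:third}
In the belief-free version, the content of $\lnot(r\col\lnot r)\land(r\to r\col r)$ is axiomatizable with one variable but is not finitely axiomatizable.
\end{theorem}

The first conjunct alone needs infinitely many variables. Adding the second lets one lemma do the work of many. The proof uses a theorem of Chv\'atal and Lov\'asz \cite{CL}: every finite loopless digraph has an independent set that each vertex reaches in at most two steps.

\section{Conclusion}

Can adequacy be traded for finitely many schemes against false lemmas? For positive principles, with finitely many reasons and normal belief, it can exactly when the principle is robust. A theorist who only ascribes knowledge can make the trade. One who says that the agent leaves it open that she knows cannot. This gives a logical ground for keeping adequacy in the language, whatever one thinks about fake barns.

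We have not settled the question for non-positive principles over the logic with belief, or for quantification over infinitely many reasons. Nor do we know whether the content of a robust principle always has a generalized Sahlqvist axiom, as happens on the finite side of Kikot's dichotomy.

\appendix
\section{Technical Results}

In \S\S\ref{a:tools}--\ref{a:complexity} we give the proofs for $\NRBB$. Omitting everything about $B$ gives the proofs for the belief-free version. We use throughout that positive principles are monotone in the assignment.

\subsection{Canonical Models, Filtration, and Doubling}\label{a:tools}

The first lemma is standard. Its second part is a form of Esakia's lemma. For canonical models, filtrations and bounded morphisms, see \cite{BRV}.

\begin{lemma}\label{l:can}
In the canonical model of a consistent normal theory:
\begin{enumerate}
\item A world is $r$-eligible iff $T_r(\varphi)$ is true there for every $\varphi$ of the language.
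\item Let $\beta(x_1,\dots,x_n)$ be built from formulas of the language and new atoms $x_i$ by $\land,\lor,\Box,\Dm$. Let the sets $\sem{\varphi_i^e}$ decrease as $e$ increases in a directed set. If $x_i$ is interpreted as $\bigcap_e\sem{\varphi^e_i}$, then $\sem{\beta}=\bigcap_e\sem{\beta(\varphi^e_1,\dots,\varphi^e_n)}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Suppose $w$ passes all tests. Then (e1) is immediate. For (e2), let $v\in r(w)$. The set $\{\psi\mid B\psi\in w\}\cup\{\Dm_r\chi\mid\chi\in v\}$ is consistent. Otherwise $B(r\col\lnot\chi)\in w$ for some $\chi\in v$, and hence $r\col\lnot\chi\in w$. A maximal consistent extension is a $u\in B(w)$ with $v\in r(u)$.

(2) Use induction on $\beta$. The operations $\land$ and $\Box$ commute with all intersections, and $\lor$ commutes with directed decreasing ones. For $\Dm$, suppose that $w$ has a successor satisfying $\beta(\bar\varphi^e)$ for each $e$. Then $\{\psi\mid\Box\psi\in w\}$ is consistent with all these formulas together, so one successor satisfies them all.
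\end{proof}

By (1), the canonical assignment for $\NRBB$ plus $\alpha$ is legitimate. So this theory is complete for legitimate assignments satisfying $\alpha$.

\begin{proof}[Proof of Proposition~\ref{p:approx}]
$\NRBB$ proves $r\to T_r(\Sigma)$, so each $\alpha_k$ is in $\Ct(\alpha)$. Conversely, take the canonical model of the logic axiomatized by the $\alpha_k$, which we may assume consistent. Let $A_r$ be the set of $r$-eligible worlds. By Lemma~\ref{l:can}, $A_r=\bigcap_\Sigma\sem{T_r(\Sigma)}$ and $A$ satisfies $\alpha$. So the canonical frame validates $\Ct(\alpha)$, and every member of $\Ct(\alpha)$ belongs to the logic.
\end{proof}

\begin{lemma}[Filtration]\label{l:filt}
Legitimate assignments $A\subseteq A^+$ remain legitimate in the smallest filtration through a finite subformula-closed set containing the parameters and all atoms $r$ and $r^+$.
\end{lemma}
\begin{proof}
The quotient map preserves edges, and hence seriality and (e1). An $r$-edge leaving a class in $A_r^+$ comes from some $w\in A^+_r$ and $v\in r(w)$. The class of a world $u\in B(w)$ with $v\in r(u)$ witnesses (e2).
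\end{proof}

The next construction adapts the two copies of each world in the canonical model of \cite{EMR}. Let $A$ be legitimate on a frame $N$. The frame $N^A$ has worlds $(x,e)$ with $x\in N$ and $e\in\{0,1\}$. Parameters are evaluated at $x$. There is a $\Box$-edge from $(x,e)$ to $(y,f)$ iff there is one from $x$ to $y$, with one exception: the $r$-loop at $(x,e)$ is deleted if $x\notin A_r$.

\begin{lemma}[Doubling]\label{l:double}
The projection $N^A\to N$ is a surjective bounded morphism. If $x$ is $r$-eligible in $N$, then $(x,e)$ satisfies (e2). The $r$-eligible worlds of $N^A$ are exactly its $r$-reflexive worlds, and they form the set $A_r\times\{0,1\}$.
\end{lemma}
\begin{proof}
No edge that changes the second coordinate is deleted, which gives the first claim. Let $x$ be $r$-eligible and let $(y,f)$ be an $r$-successor of $(x,e)$. Choose $u\in B(x)$ with $y\in r(u)$. Then $(u,1-f)$ witnesses (e2). The last claim follows.
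\end{proof}

\subsection{Robust Principles}\label{a:robust}

Let $\alpha$ be robust. We prove (b), (d) and (e) of Theorem~\ref{t:main}. Take a variable $x_r$ for each reason, and let $\alpha(\bar x)$ be $\alpha$ with each formula $r$ replaced by $x_r$. For a finite set $\Sigma$ of adequacy-free formulas in these variables, let $\theta_\Sigma$ be $\alpha^\sharp$ with
\[
r\text{ replaced by }x_r\land T_r(\Sigma)\qquad\text{and}\qquad r^+\text{ replaced by }T_r(\Sigma).
\]

\begin{lemma}\label{l:sigma}
For some finite $\Sigma$, the formula $\alpha(\bar x)$ is derivable from $\Base$ and $\theta_\Sigma$ by modus ponens and necessitation.
\end{lemma}
\begin{proof}
Work in the adequacy-free language with variables $\bar x$. Let $\Theta$ be the least normal theory containing every $\theta_\Sigma$. We show that $\alpha(\bar x)\in\Theta$, and may assume $\Theta$ consistent. In its canonical model, let $A_r^+$ be the set of $r$-eligible worlds and let $A_r:=A_r^+\cap\sem{x_r}$. By Lemma~\ref{l:can}, $(A,A^+)$ satisfies $\alpha^\sharp$. By robustness, $A$ satisfies $\alpha$. By monotonicity, $\alpha(\bar x)$ is true everywhere, so it is in $\Theta$. Its derivation uses finitely many $\theta_\Sigma$, and these follow from the one for the union of their index sets.
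\end{proof}

Let $\ell$ be the number of occurrences of atoms $r$ in $\alpha^\sharp$, not counting the atoms $r^+$. The next lemma is the dual of a familiar continuity property of formulas built with diamonds \cite{Fontaine}.

\begin{lemma}\label{l:small}
Suppose $\alpha^\sharp$ is false at $w$ under arbitrary assignments $(A,A^+)$. Then there is a set $D$ of at most $\ell$ pairs $(v,r)$, each with $v\notin A_r$, with the following property. If $v\notin A'_r$ for all $(v,r)\in D$, then $\alpha^\sharp$ is false at $w$ under $(A',A^+)$.
\end{lemma}
\begin{proof}
Use induction on the subformulas of $\alpha^\sharp$, at all worlds. For $r$, take $\{(w,r)\}$. For a formula with no atom $r$, and in particular one beginning with $\Dm$, take $\emptyset$. For a conjunction, use one false conjunct. For a disjunction, take the union of the two sets. For $\Box\beta$, use one successor at which $\beta$ is false.
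\end{proof}

Fix $\Sigma$ as in Lemma~\ref{l:sigma} and put $k:=|\Sigma|+\ell$. A search through derivations finds such a $\Sigma$, so $k$ is computable.

\emph{Proof of (b).} Work in the canonical model of the logic axiomatized by $\alpha_k$, and fix $n$. Substitute $T_r(\{q_1,\dots,q_n\})$ for each $x_r$. This turns $\alpha(\bar x)$ into $\alpha_n$, and turns $\Sigma$ and $\theta_\Sigma$ into some $\Sigma'$ and $\theta'$. By Lemma~\ref{l:sigma}, it suffices to show that $\theta'$ is true everywhere.

Suppose it is false at $w$. Apply Lemma~\ref{l:small} with
\[
A_r=\sem{T_r(\{q_1,\dots,q_n\}\cup\Sigma')}\qquad\text{and}\qquad A_r^+=\sem{T_r(\Sigma')}.
\]
For each $(v,r)\in D$, choose one formula $\varphi$ such that $T_r(\varphi)$ is false at $v$. Let $\Delta$ be the set of chosen formulas, and put $A'_r:=\sem{T_r(\Sigma'\cup\Delta)}$. Then $\alpha^\sharp$ is false at $w$ under $(A',A^+)$. Since $A'\subseteq A^+$, it is false under $(A',A')$. That is, $\alpha[\Sigma'\cup\Delta]$ is false at $w$. But $|\Sigma'\cup\Delta|\leq k$, so this formula follows from an instance of $\alpha_k$, a contradiction.

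\emph{Proof of (d).} If a legitimate assignment on $F$ satisfies $\alpha$, then $F$ validates $\alpha_k$. Conversely, let $F$ validate $\alpha_k$, and interpret $x_r$ as the set of $r$-eligible worlds. Suppose $\theta_\Sigma$ is false at $w$, and take $D$ from Lemma~\ref{l:small}. If $(v,r)\in D$, then $v$ is not $r$-eligible. So $v$ fails $T_r(q)$ for a fresh variable $q$, interpreted as $r(v)$ if (e1) fails and as $\bigcup_{u\in B(v)}r(u)$ otherwise. With $\Delta$ the set of these variables, $\alpha[\Sigma\cup\Delta]$ is false at $w$ as before, a contradiction. So $\theta_\Sigma$ is true everywhere, and hence so is $\alpha(\bar x)$.

\emph{Proof of (e).} By (b), $\Ct(\alpha)$ is the normal modal logic of $\alpha_k\land\lnot B\bot$. The proof of Proposition~\ref{p:approx} shows that its canonical frame validates it.

\subsection{Frames for Non-Robust Principles}

Graphs in this section are nonempty, undirected and loopless. We write $\chi(G)$ for the chromatic number of $G$.

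\begin{lemma}[Main Lemma]\label{l:main}
If the positive principle $\alpha$ is not robust, there are a number $c\geq1$ and frames $F(G)$, one for each graph $G$, such that:
\begin{enumerate}
\item[(i)] No legitimate assignment on $F(G)$ satisfies $\alpha$.
\item[(ii)] If $\chi(G)>2^{ck}$, then $F(G)$ validates $\alpha_k$.
\item[(iii)] If $G$ is complete and has more than $2^{ck}$ vertices, then $F(G)$ validates every member of $\Ct(\alpha)$ with at most $k$ variables.
\item[(iv)] If $\chi(G)\leq n<\omega$, then $F(G)$ does not validate $\alpha_{c(n+1)}$.
\end{enumerate}
\end{lemma}

As in \cite{Hughes,HV,Kikot}, we replace loops by a graph of large chromatic number. Given a few tests, some vertex then appears to have a loop. The difficulty is that this vertex also sees vertices that fail the tests, and the boxes of $\alpha$ may detect them. We therefore first find a place where removing loops matters and seeing inadequate copies does not.

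\paragraph{Patterns.}
By Lemma~\ref{l:filt}, there is a finite frame $M$ with legitimate $A\subseteq A^+$ such that $(A,A^+)$ satisfies $\alpha^\sharp$ and $A$ does not satisfy $\alpha$. Let $d$ be the modal depth of $\alpha$. Since $\alpha^\sharp\neq\alpha$, we have $d\geq1$.

A \emph{pattern} is a reflexive digraph $I$ in which some nodes are \emph{marked}. The frame $M\times I$ has a $\Box$-edge from $(w,i)$ to $(v,i')$ iff $M$ has one from $w$ to $v$ and $i\to i'$. Parameters are evaluated at the first coordinate. Put
\[
A^I_r:=\{(w,i)\mid w\in A_r,\text{ or }w\in A_r^+\text{ and }i\text{ is marked}\}.
\]
Since $I$ is reflexive, $(w,i)$ is $r$-eligible whenever $w\in A_r^+$, whether or not $i$ is marked. In particular $A^I$ is legitimate. Call $I$ \emph{good} if $A^I$ satisfies $\alpha$.

We compare patterns by directed simulations \cite{KdR}. Write $i\preceq_0 i'$ if $i'$ is marked whenever $i$ is. Write $i\preceq_{n+1}i'$ if $i\preceq_0i'$, every successor of $i$ is $\preceq_n$ some successor of $i'$, and every successor of $i'$ is $\succeq_n$ some successor of $i$. By induction on formulas, if $i\preceq_n i'$, then every positive principle of depth at most $n$ that is true at $(w,i)$ is true at $(w,i')$. Hence:
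\begin{equation}
\text{if $I$ is good and every node of $J$ is $\succeq_d$ some node of $I$, then $J$ is good.}\tag{$\dagger$}
\end{equation}
A \emph{simulation} is a relation $Z\subseteq{\preceq_0}$ satisfying the two successor clauses with $Z$ in place of $\preceq_n$. Its pairs lie in every $\preceq_n$. Also, $i\preceq_n i'$ holds if no node within $n$ steps of $i$ is marked, or if every node within $n$ steps of $i'$ is marked.

\paragraph{Step 1: A good pattern spoiled by a new root.}
Let $O_m$ be the path
\[
m\to m-1\to\dots\to0\to\infty
\]
with all loops added and only $\infty$ marked. For positive $\beta$, let $\beta^+$ be $\beta$ with every atom $r$ replaced by $r^+$. In $M$, $\beta^\sharp$ implies $\beta^+$. Induction on $\beta$ then shows that, in $M\times O_0$,
\begin{itemize}
\item $\beta$ is true at $(w,\infty)$ iff $\beta^+$ is true at $w$, and
\item $\beta$ is true at $(w,0)$ iff $\beta^\sharp$ is true at $w$.
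\end{itemize}
Indeed, at $(w,0)$ the formula $\Box\beta$ amounts to $\Box(\beta^\sharp\land\beta^+)$, that is, to $\Box\beta^\sharp$. The formula $\Dm\beta$ amounts to $\Dm(\beta^\sharp\lor\beta^+)$, that is, to $\Dm\beta^+$. So $O_0$ is good.

The node $d$ of $O_d$ is $\preceq_d$ the node of the unmarked one-node pattern. That pattern is not good, because $A$ does not satisfy $\alpha$. So $O_d$ is not good, by ($\dagger$). Fix $m$ such that $S:=O_m$ is good and $O_{m+1}$ is not.

\paragraph{Step 2: A layer of marks that matters.}
Let $I_j$ have a node $*$ and nodes $(t,s)$ for $0\leq t\leq j$ and $s\in S$. Its edges are
\[
*\to *,\qquad *\to(t,m)\text{ for all }t,\qquad (t,s)\to(t',s')\text{ if }s\to s'\text{ and }t'\in\{t,t-1\}.
\]
The marked nodes are the $(t,s)$ with $t\geq1$ or $s=\infty$. The pattern $I_0$ is isomorphic to $O_{m+1}$, so it is not good.

We claim that $I_d$ is good. The pairs $(s,(t,s))$ form a simulation from $S$. So by ($\dagger$) it suffices to show that $m\preceq_n*$ for all $n\leq d$. This holds for $n=0$, since $m$ is unmarked. Assume it for some $n<d$. Each successor of $*$ is then $\succeq_n m$, and $m$ is its own successor. Each successor of $m$ is $\preceq_n(d,m)$, since every node within $n$ steps of $(d,m)$ is marked. So $m\preceq_{n+1}*$.

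Fix $j$ such that $I_j$ is not good and $I_{j+1}$ is good.

\paragraph{Step 3: Inserting the graph.}
Let $I(G)$ have a node $*$ and nodes $(t,s,g)$ for $0\leq t\leq j+1$, $s\in S$ and $g\in G$. The node $*$ sees itself and every $(t,m,g)$. There is an edge $(t,s,g)\to(t',s',g')$ iff $s\to s'$ and either
\begin{itemize}
\item $g'=g$ and $t'\in\{t,t-1\}$, or
\item $g'$ is adjacent to $g$ and $t=t'=1$.
\end{itemize}
The marked nodes are those with $t\geq2$ or $s=\infty$. For a vertex $h$, let $I(G,h)$ be the same digraph with all nodes $(1,s,h)$ marked as well.

\emph{$I(G)$ is not good.} Send $*$ to $*$ and $(t,s,g)$ to $(\max(t-1,0),s)$. This is a bounded morphism onto $I_j$ that preserves marks, and so is a simulation. If $I(G)$ were good, $I_j$ would be good by ($\dagger$).

\emph{$I(G,h)$ is good.} Relate $I_{j+1}$ to $I(G,h)$ by all pairs of the forms
\[
(*,*),\qquad\bigl((t,s),(t,s,h)\bigr),\qquad\bigl((0,s),(t,s,g)\bigr).
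\]
These pairs preserve marks and cover $I(G,h)$. We check the successor clauses.
\begin{itemize}
\item For the first form, match $*$ with $*$, match $(t,m)$ with $(t,m,h)$, and match $(t,m,g)$ with $(0,m)$.
\item For the second, match $(t',s')$ with $(t',s',h)$. Any other successor of $(t,s,h)$ is some $(1,s',g')$, and then $t=1$. Match it with $(0,s')$, which is a successor of $(1,s)$.
\item For the third, match $(0,s')$ with $(t,s',g)$, and match $(t',s',g')$ with $(0,s')$.
\end{itemize}
So the relation is a simulation, and ($\dagger$) applies.

\begin{proof}[Proof of Lemma~\ref{l:main}]
Let $F(G)$ be the doubling of $M\times I(G)$ with respect to $A^{I(G)}$. Each vertex $g$ has a \emph{block} of $c:=2|M|(j+2)|S|$ worlds $((w,(t,s,g)),e)$. We call $(w,t,s,e)$ the \emph{position} of such a world. There are also $2|M|\leq c$ worlds over $*$.

(i) By Lemma~\ref{l:double}, the largest legitimate assignment on $F(G)$ is the inverse image of $A^{I(G)}$ under the projection. It does not satisfy $\alpha$, since $I(G)$ is not good. By monotonicity, no smaller one does.

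(ii) Fix a valuation and let $\Sigma=\{q_1,\dots,q_k\}$. Color each vertex by the truth values of these variables at the positions of its block. There are at most $2^{ck}$ colors, so two adjacent vertices $h,h'$ have the same color.

We claim that $T_r(\Sigma)$ is true at every world over $A_r^{I(G,h)}$. Worlds over $A_r^{I(G)}$ are $r$-eligible. Any other such world has the form $y=((w,(1,s,h)),e)$ with $w\in A^+_r$. The world at the same position in the block of $h'$ is an $r$-successor of $y$, and it agrees with $y$ on $\Sigma$. So $y$ passes the first half of each test. It passes the second half because it satisfies (e2), by Lemma~\ref{l:double}. This proves the claim.

Since $I(G,h)$ is good, the inverse image of $A^{I(G,h)}$ satisfies $\alpha$. By the claim and monotonicity, $\alpha[\Sigma]$ is true everywhere.

(iii) Fix a valuation of the $k$ variables and choose $h,h'$ as in (ii). Since $G$ is complete, exchanging their blocks is an automorphism of the model. So corresponding worlds agree on all adequacy-free formulas in these variables. The argument for (ii) now makes $\alpha[\Sigma]$ true everywhere for every finite set $\Sigma$ of such formulas. By Proposition~\ref{p:approx}, each member of $\Ct(\alpha)$ in these variables follows from $\Base$ and these $\alpha[\Sigma]$ by modus ponens and necessitation. (Move substitutions to the axioms, and replace the other variables by $\bot$.) So it is true everywhere.

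(iv) Color $G$ properly with $n$ colors. Put two worlds in one cell if they have the same position and their vertices have the same color. Give each world over $*$ its own cell. There are at most $c(n+1)$ cells, and no edge joins distinct worlds of one cell. Interpret the variables so that the complement of each cell is the value of one of them. A world without an $r$-loop then falsifies $r\col q\to q$, where $q$ denotes the complement of its cell. So only $r$-reflexive worlds pass all the tests. These are $r$-eligible by Lemma~\ref{l:double}, and (i) shows that $\alpha_{c(n+1)}$ fails.
\end{proof}

\subsection{The Dichotomy}

Clearly (b) implies (c). To finish the proof of Theorem~\ref{t:main}, let $\alpha$ be non-robust. We refute (c), (d) and (e).

\emph{Failure of (c).} Given $k$, let $G$ be a finite complete graph with more than $2^{ck}$ vertices. By (iii) and (iv), $F(G)$ validates the members of $\Ct(\alpha)$ with at most $k$ variables, but not all of $\Ct(\alpha)$. Our rules preserve validity on a frame.

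\emph{Failure of (d).} By completeness, any set as in (d) is contained in $\Ct(\alpha)$. Let $G$ be an infinite complete graph. By (ii) and Proposition~\ref{p:approx}, $F(G)$ validates that set. This contradicts (i).

\emph{Failure of (e).} We follow the method of \cite{HV,GH}, using two published results.
\begin{itemize}
\item \cite[\S2]{HV} For each $b\geq2$ there are finite graphs $H_0,H_1,\dots$ and surjective bounded morphisms $H_{i+1}\to H_i$ such that $\chi(H_i)\geq b$ and $H_i$ has no odd cycle of length at most $i$.
\item \cite[Lemma 2.7]{Kikot} Let each formula $\delta_{n+1}$ imply $\delta_n$. Suppose that for every $l$ there is an $n$ with the following property. For every $k$, there is an inverse system of finite frames validating $\delta_k$ whose limit, as a Kripke frame, validates $\delta_l$ and not $\delta_n$. Then every axiomatization of the normal modal logic of the $\delta_n$ has infinitely many non-canonical axioms.
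\end{itemize}
Take $\delta_n:=\alpha_n\land\lnot B\bot$. Given $l$, put $N:=2^{cl}+1$ and $n:=c(N+1)$. Given $k$, take the graphs $H_i$ for $b=2^{ck}+1$. Let $G_i$ be the disjoint union of $H_i$ with a complete graph on $N$ vertices, and extend the maps by the identity.

Acting on the vertex coordinate gives surjective bounded morphisms $F(G_{i+1})\to F(G_i)$. No edge is sent to a deleted loop, because adjacent vertices have distinct images. For the same reason, two threads of vertices that are equal or adjacent at every level are either always equal or always adjacent. So the limit of the frames $F(G_i)$ is $F(G)$, where $G$ is the limit of the $G_i$.

An odd cycle of length $i$ in the limit of the graphs $H_0,H_1,\dots$ would give an odd cycle of length at most $i$ in $H_i$. So that limit is bipartite, and $\chi(G)=N$. By (ii), each $F(G_i)$ validates $\delta_k$, and $F(G)$ validates $\delta_l$. By (iv), $F(G)$ does not validate $\delta_n$. Kikot's lemma now refutes (e). \qed

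\subsection{Complexity and Weak Belief}\label{a:complexity}

\begin{proof}[Proof of Theorem~\ref{t:exp}]
We use elimination of Hintikka sets \cite[Ch.~6]{BRV}, deleting edges as well as nodes. Consider the subformulas of $\alpha$ and $\alpha^\sharp$, together with all atoms $r$ and $r^+$. Start with all sets of these that respect the Boolean connectives, contain $\alpha^\sharp$, and contain $r^+$ whenever they contain $r$. Draw a $\Box$-edge from $t$ to $u$ if $\Box\varphi\in t$ always implies $\varphi\in u$. Repeatedly delete:
\begin{itemize}
\item any node that has no $B$-successor, or omits some $\Box\varphi$ but has no $\Box$-successor omitting $\varphi$;
\item any node that contains $r^+$ but has no $r$-loop;
\item any $r$-edge from a node containing $r^+$ whose target cannot be reached from that node by a $B$-edge followed by an $r$-edge.
\end{itemize}
This takes exponential time. If any node survives, the result is a frame with legitimate $A\subseteq A^+$ in which, for the formulas considered, truth coincides with membership. Conversely, no node or edge of the smallest filtration of a counterexample to robustness is ever deleted, by Lemma~\ref{l:filt}. So $\alpha$ is robust iff every surviving node contains $\alpha$.

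For hardness, recall that it is \textsc{ExpTime}-hard to decide whether a basic modal formula $\psi$ is true everywhere in some Kripke model \cite{Spaan}. Write $\psi$ in negation normal form, using parameters and the operator ``$s\col$''. Let $\alpha:=\psi\land\Dm_r r$, where $r\neq s$. If $\psi$ has no such model, $\alpha$ is vacuously robust. If it has one, interpret ``$r\col$'' and $B$ there by the identity relation. Taking $A_r^+=W$, with all other adequacy sets empty, shows that $\alpha$ is not robust.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:weak}]
For $\alpha$ without $B$, robustness means the same in both versions. One may forget $B$, or add it as the identity relation.

If $\alpha$ is not robust, then for each $k$ some $F(G)$ validates $\alpha_k$ and refutes some $\alpha_n$. With the empty assignment, the axioms and rules of $\RBB$ are sound on this frame.

If $\alpha$ is robust, use the belief-free version of Lemma~\ref{l:sigma}. Its derivation is available in $\RBB$. Repeat the proof of (b) in the canonical Kripke model of $\RBB$ plus the scheme $\alpha_k$, treating formulas $B\varphi$ as atoms. The only change is that $A$ and $A^+$ apply just the first half of the test to $\Sigma'$. Define $A'$ by the full test as before. We still have $A'\subseteq A^+$, and the same contradiction follows.
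\end{proof}

\subsection{Arbitrary Belief-Free Principles}

From now on we work in the belief-free version. Write $\beta\models\gamma$ if every legitimate assignment satisfying $\beta$ satisfies $\gamma$.

\begin{lemma}\label{l:reflect}
For positive $\beta$ and $\gamma$, we have $\Ct(\gamma)\subseteq\Ct(\beta)$ iff $\beta\models\gamma$.
\end{lemma}
\begin{proof}
If $\beta\models\gamma$, use completeness. Otherwise filtration gives a finite frame $N$ and a legitimate $A$ satisfying $\beta$ but not $\gamma$. By Lemma~\ref{l:double}, $N^A$ validates $\Ct(\beta)$. Interpret variables as the complements of its singletons. Exactly the $r$-reflexive worlds pass all these tests for $r$, so some $\gamma_k$ fails.
\end{proof}

Let $\alpha$ be any principle. We approximate it by positive ones, using a type construction like that in \cite[\S4]{LW}. Let $\Phi$ consist of the subformulas of $\alpha$, the parameters, and the atoms $r$. For $t,u\subseteq\Phi$, write $t\to_r u$ if $r\col\varphi\in t$ always implies $\varphi\in u$. A \emph{type} is a set $t\subseteq\Phi$ that respects the Boolean connectives, contains $\alpha$, and has $t\to_r t$ whenever $r\in t$.

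Take a variable $x_u$ for each type $u$. For a type $t$, let $\Gamma_t(\bar x)$ be the conjunction of:
\begin{itemize}
\item the parameters in $t$, the negations of the other parameters, and the atoms $r$ in $t$;
\item $r\col\bigvee\{x_u\mid t\to_r u\}$, for each $r\in R$;
\item $\Dm_r\bigvee\{x_u\mid t\to_r u,\ \varphi\notin u\}$, for each $r\col\varphi\in\Phi\setminus t$.
\end{itemize}
Put $\gamma^0_t:=\top$, $\gamma_t^{n+1}:=\Gamma_t((\gamma_u^n)_u)$ and $\gamma^n:=\bigvee_t\gamma^n_t$. These are positive principles, and $\gamma_t^{n+1}$ implies $\gamma_t^n$.

\begin{lemma}\label{l:union}
$\Ct(\alpha)=\bigcup_n\Ct(\gamma^n)$.
\end{lemma}
\begin{proof}
Under a legitimate assignment satisfying $\alpha$, each world makes every $\gamma^n_t$ true for its own type $t$. So $\Ct(\gamma^n)\subseteq\Ct(\alpha)$, by completeness.

Conversely, suppose the union is consistent, and let $X$ be its canonical model. Interpret each atom $r$ as the set of $r$-reflexive worlds. Interpret $x_t$ as $Z_t:=\bigcap_{n,\Sigma}\sem{\gamma_t^n[\Sigma]}$. Apply Lemma~\ref{l:can} over the pairs $(n,\Sigma)$. It shows that the sets $Z_t$ cover $X$ and that $\Gamma_t(\bar x)$ is true throughout $Z_t$.

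Let $Y$ have the worlds $(t,w)$ with $w\in Z_t$. Draw an $r$-edge from $(t,w)$ to $(u,v)$ iff $t\to_r u$ and $v\in r(w)$. Evaluate letters at $w$, and make the atom $r$ true at $(t,w)$ iff $r\in t$. By the first group of conjuncts of $\Gamma_t$ and the definition of a type, this assignment is legitimate. By the second group, the projection of $Y$ onto $X$ is a bounded morphism. Using the third, induction on $\varphi\in\Phi$ shows that $\varphi$ is true at $(t,w)$ iff $\varphi\in t$. So $\alpha$ is true throughout $Y$. Every member of $\Ct(\alpha)$ is therefore true throughout $X$, and belongs to the union.
\end{proof}

We use two results of Lutz and Wolter \cite[Theorems 18 and 17]{LW}, restated for global consequence in multimodal $\mathsf K$. Given a formula $\theta$ and a set of letters, a \emph{uniform interpolant} is a global consequence of $\theta$ in those letters that globally entails every other such consequence. It is decidable whether one exists. It is also decidable whether a given consequence in those letters is one. The latter is the conservative extension problem, first decided in \cite{GLW}.

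\begin{proof}[Proof of Theorem~\ref{t:general}]
Say that the sequence \emph{stabilizes at $n$} if $\gamma^n\models\gamma^{n'}$ for all $n'$. If it never stabilizes, then $\Ct(\alpha)$ is not finitely axiomatizable, by Lemmas~\ref{l:reflect} and~\ref{l:union}. If it stabilizes at $n$, then $\Ct(\alpha)=\Ct(\gamma^n)$, and Theorems~\ref{t:main} and~\ref{t:exp} decide the question. It remains to decide stabilization and to find $n$.

Let $\tau$ fix all atoms, commute with the Boolean connectives, and satisfy
\[
\tau(r\col\varphi)=r\col\tau\varphi\land(r\to\tau\varphi).
\]
Under any assignment $A$, the truth set of $\tau\varphi$ is the truth set that $\varphi$ has after an $r$-loop is added to each world of $A_r$, for every $r$. So $\beta\models\gamma$ iff $\tau\beta$ globally entails $\tau\gamma$ in $\mathsf K$, where the atoms $r$ count as ordinary letters. Put
\[
\theta:=\textstyle\bigvee_t x_t\land\bigwedge_t\bigl(x_t\to\tau\Gamma_t(\bar x)\bigr).
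\]
Each $\tau\Gamma_t$ is positive in $\bar x$. By induction, $\theta$ globally entails each $x_t\to\tau\gamma_t^n$, and hence each $\tau\gamma^n$. Conversely, take the canonical model of the normal theory generated by the $\tau\gamma^n$, if it is consistent. Interpreting $x_t$ as $\bigcap_n\sem{\tau\gamma_t^n}$ makes $\theta$ true everywhere, by Lemma~\ref{l:can}(2).

So $\theta$ and $\{\tau\gamma^n\mid n\geq0\}$ have the same global consequences in the parameters and the atoms $r$. By compactness, $\theta$ has a uniform interpolant in these letters iff the sequence stabilizes. It stabilizes at $n$ iff $\tau\gamma^n$ is such an interpolant. We decide the first question and, if the answer is yes, test $n=0,1,\dots$ in turn.
\end{proof}

\subsection{The Third Possibility}

\begin{proof}[Proof of Theorem~\ref{t:third}]
Write $\Box$ for ``$r\col$'' and $\Box^{\leq n}\varphi$ for $\varphi\land\Box\varphi\land\dots\land\Box^n\varphi$. Let
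\[
\alpha:=\Dm r\land(r\to\Box r)\qquad\text{and}\qquad\beta^n:=\Dm\Box^{\leq n}r.
\]
We first show that $\Ct(\alpha)=\bigcup_n\Ct(\beta^n)$. Each $\beta^n$ is derivable from $\alpha$. In the canonical model of the union, let $A_r$ be the set of worlds from which only reflexive worlds can be reached, in zero or more steps. By compactness, every world has a successor that satisfies $\Box^{\leq n}T_r(\Sigma)$ for all $n$ and $\Sigma$. That successor lies in $A_r$. So this legitimate assignment satisfies $\alpha$, and the equality follows.

Take a path $u\to w_0\to\dots\to w_{n+1}$ and a further world $z$ seen by each $w_i$. Put loops exactly at $w_0,\dots,w_n,z$, and let these worlds form $A_r$. Then $\beta^n$ is true everywhere, while $\beta^{n+1}$ is false at $u$. By Lemma~\ref{l:reflect}, the union is strictly increasing. So it is not finitely axiomatizable.

We claim that the formulas $\Dm\Box^{\leq n}(\Box q\to q)$, for $n\geq0$, axiomatize it. They belong to it. Work in the canonical model of their logic, and fix a finite $\Sigma$. By Proposition~\ref{p:approx}, it suffices to show that $\beta^n[\Sigma]$ is true everywhere.

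Let $D$ be the set of worlds at which $T_r(\Sigma)$ fails. Divide $D$ according to the truth values of the members of $\Sigma$. This gives finitely many definable sets $D_1,\dots,D_N$. Each is \emph{independent}, meaning that it contains no edge or loop. Indeed, if $\Box\varphi\land\lnot\varphi$ holds at a world, then that world disagrees with all its successors about $\varphi$.

We now run the argument of Chv\'atal and Lov\'asz \cite{CL} with definable sets in place of vertices. By induction on $N$, any union of $N$ definable independent sets has a definable independent subset $Q$ that each of its worlds reaches in at most two steps. For $N=0$, take $Q=\emptyset$. Otherwise, remove from $D_2,\dots,D_N$ all worlds that are in $D_1$ or have a successor in $D_1$. Obtain $Q'$ for what remains of these sets. Let $Q$ consist of $Q'$ and the worlds of $D_1$ with no successor in $Q'$. Then $Q$ is definable and independent. Worlds in $D_1$ reach it in at most one step, so the removed worlds reach it in at most two.

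Let $\psi$ define the complement of $Q$. Then $\Box\psi\to\psi$ fails throughout $Q$. A world that reaches $D$ within $n$ steps reaches $Q$ within $n+2$ steps. So the instance $\Dm\Box^{\leq n+2}(\Box\psi\to\psi)$ yields $\beta^n[\Sigma]$.
\end{proof}

\end{document}
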